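# An exact condition for nearest neighbor classification in infinite dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a point $X$ of a separable metric space with a binary label $Y$, and the $k$-nearest neighbor rule built on $n$ independent copies of $(X,Y)$. Cérou and Guyader stated that this rule is weakly consistent when the regression function satisfies the Besicovitch condition in probability. It is now known that this statement is false in general, and that their proof needs almost sure convergence. We replace the almost sure condition by one that is necessary and sufficient, for each distribution and each sequence $k\to\infty$ with $k/n\to0$: on the ball of mass $k/n$ around $X$, the lead of the Bayes label must be large compared with $1/\sqrt k$, in probability. We then prove that the original statement is true for every Gaussian measure on a separable Hilbert space. Finally, in complete spaces, we characterize geometrically the regression functions for which it is true under every law of $X$.

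**Key-words:** Nearest neighbors, Consistency, Differentiation of measures, Gaussian measures, Nagata dimension

## 1 Definitions and earlier results on the nearest neighbor rule

Throughout, $(\mathcal F,d)$ is a separable metric space and $(X,Y)$ is a random pair in $\mathcal F\times\{0,1\}$. We write $\mu$ for the law of $X$ and $\eta(x)$ for a Borel version of $\mathbb P(Y=1\mid X=x)$. The Bayes classifier $g^*=\mathbb 1_{\{\eta\ge1/2\}}$ has error $L^*$.

Given independent copies $(X_i,Y_i)_{i\le n}$, the $k$-nearest neighbor rule $g_n$ answers 1 at $x$ when at least half of the $k$ sample points closest to $x$ have label 1. As in [2], equal distances are ordered by independent uniform variables $\beta_i$. The error $L_n$ of $g_n$, given the sample, satisfies (see [5])
$$\mathbb E[L_n]-L^*=\int|2\eta(x)-1|\,e_n(x)\,\mu(dx),\qquad e_n(x)=\mathbb P(g_n(x)\ne g^*(x)).\tag{1}$$

**Definition 1 (Consistency).** *A sequence $k=k_n\in\{1,\dots,n\}$ is admissible if $k\to\infty$ and $k/n\to0$. The rule is (weakly) consistent if $\mathbb E[L_n]\to L^*$.*

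Let $B_{x,r}$, $U_{x,r}$ and $S_{x,r}$ be the closed ball, the open ball and the sphere of center $x$ and radius $r$. For a set $K$, let $K^r=\{z:d(z,K)\le r\}$. For $x$ in the support of $\mu$, which has full measure, put
$$\omega_\delta(x)=\frac1{\mu(B_{x,\delta})}\int_{B_{x,\delta}}|\eta-\eta(x)|\,d\mu .$$

**Hypotheses ($\mathcal H$) and ($\mathcal H'$): Besicovitch conditions.** As $\delta\to0$, $\omega_\delta(X)$ tends to 0 in probability for ($\mathcal H$), and almost surely for ($\mathcal H'$).

**Theorem 1 (Cérou and Guyader, corrected form).** *Under ($\mathcal H'$), the rule is consistent for every admissible sequence.*

This contains Stone's theorem [15], since ($\mathcal H'$) always holds in $\mathbb R^d$. In [2] the result is stated under ($\mathcal H$). Cérou later noticed that the last step of the proof uses ($\mathcal H'$). This is reported by Pestov [10, Section 2.3], who shows that ($\mathcal H$) is insufficient, for instance in the Heisenberg group.

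Three other results are close to ours.

- Chaudhuri and Dasgupta [3] bound the error from above and below. Their upper bound requires a clear majority on *all* balls around $x$ of mass up to about $k/n$. Their lower bound concerns points with no clear majority on the balls of mass close to $k/n$. The two bounds do not match in general (see Section 3.1).
- Pestov [10] proves that, in a complete separable space, the rule is consistent for *all* pairs $(\mu,\eta)$ exactly when the space is $\sigma$-finite dimensional in the sense of Nagata. This completes [14, 1, 2, 4].
- Györfi, Pestov, Walk and Weiss [6] use balls of fixed mass, in the absence of ties, to give conditions on $\mu$ for consistent regression over moment classes.

Theorem 2 below decides consistency for each individual problem. Theorem 3 proves the statement of [2], under ($\mathcal H$) alone, for all Gaussian measures on Hilbert space. Theorem 4 extends Pestov's characterization from spaces to individual regression functions.

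## 2 Consistency in separable metric spaces

### 2.1 Balls of prescribed mass

We follow [3] in indexing balls by their mass. For $0<p<1$, let $r=r_p(x)$ be the smallest $r\ge0$ with $\mu(B_{x,r})\ge p$. Since $\mu(U_{x,r})\le p$, there is $\theta\in[0,1]$ such that
$$\mu_{x,p}=(\mathbb 1_{U_{x,r}}+\theta\,\mathbb 1_{S_{x,r}})\,\mu$$
has mass $p$. This measure increases with $p$.

Fix $x$ and put $V_i=\mu(U_{x,d(x,X_i)})+\beta_i\,\mu(S_{x,d(x,X_i)})$. This is a nondecreasing function of $(d(x,X_i),\beta_i)$ for the lexicographic order. Up to a null event, $V_i\le p$ means that either $d(x,X_i)<r$, or $d(x,X_i)=r$ and $\beta_i\le\theta$. Hence
$$\mathbb P(X_i\in\cdot\,,\ V_i\le p)=\mu_{x,p}.\tag{2}$$
In particular the $V_i$ are uniform and almost surely distinct, and the $k$ nearest neighbors of $x$ carry the $k$ smallest of them.

Let $\mathcal F_*=\{\eta\neq1/2\}$, and define
$$\Delta_p(x)=\frac{\operatorname{sign}(2\eta(x)-1)}p\int(2\eta-1)\,d\mu_{x,p},\qquad \tilde\omega_p(x)=\frac1p\int|\eta-\eta(x)|\,d\mu_{x,p}.$$
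Both are Borel in $x$, by (2) and Fubini's theorem. The number $\Delta_p(x)$ is the lead of the label $g^*(x)$ on the ball of mass $p$.

The measure $\mu_{x,p}$ is a convex combination of the restrictions of $\mu$ to an open and a closed ball. Taking monotone limits of closed balls, we get for every bounded Borel $f$:
$$\int_{B_{x,\delta}}f\,d\mu\le\varepsilon\mu(B_{x,\delta})\ \text{ for all }0<\delta\le\delta_0\quad\Longrightarrow\quad\int f\,d\mu_{x,p}\le\varepsilon p\ \text{ for all }p\le\mu(B_{x,\delta_0}).\tag{3}$$

### 2.2 The local majority condition

**Hypothesis ($\mathcal M$): local majority.** For every $M>0$,
$$\lim_{n\to\infty}\mu\left\{x\in\mathcal F_*:\sqrt k\,\Delta_{k/n}(x)\le M\right\}=0 .$$

For each $n$, this involves only one ball around each point.

**Theorem 2 (Exact condition for consistency).** *For every $(\mu,\eta)$ and every admissible sequence, the nearest neighbor rule is consistent if and only if ($\mathcal M$) holds.*

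**Proof.** Fix $M>0$ and call $E_n$ the set in ($\mathcal M$). Let $c_M=\frac12\Phi(-M/\sqrt2)^2$, where $\Phi$ is the standard normal distribution function. We show that for all large $n$,
$$c_M\int_{E_n}|2\eta-1|\,d\mu\ \le\ \mathbb E[L_n]-L^*\ \le\ \mu(E_n)+\frac4{M^2}.\tag{4}$$
This suffices: since $E_n\subset\mathcal F_*$, the integral tends to 0 if and only if $\mu(E_n)$ does.

- *Reduction to two counts.* Fix $x\in\mathcal F_*$, and let $p=k/n$ and $\Delta=\Delta_p(x)$. In the set $J=\{i:V_i\le p\}$, let $N^+$ count the indices with $Y_i=g^*(x)$, and $N^-$ the others. By (2), these are two components of a multinomial vector, with $\mathbb E N^\pm=k(1\pm\Delta)/2$.

  Suppose $N^+>k/2>N^-$. If $|J|\le k$, all indices of $J$ vote, so $g^*(x)$ gets more than $k/2$ votes. If $|J|>k$, all voters lie in $J$, so the other label gets fewer than $k/2$ votes. In both cases $g_n(x)=g^*(x)$. The same argument applies with the labels exchanged, so
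$$\mathbb P(N^->k/2>N^+)\le e_n(x)\le1-\mathbb P(N^+>k/2>N^-).$$

- *Upper bound.* We have $\operatorname{Var}N^++\operatorname{Var}N^-\le k$. Chebyshev's inequality gives
$$e_n(x)\le\frac4{k\Delta^2}\ \text{ if }\Delta>0,\qquad e_n(x)\ge1-\frac4{k\Delta^2}\ \text{ if }\Delta<0 .\tag{5}$$
  With (1), this yields the right side of (4).

- *Lower bound.* We claim that $e_n\ge c_M$ on $E_n$ for large $n$. Otherwise, along a subsequence, there are $x_n\in E_n$ with $e_n(x_n)<c_M$ and $\sqrt k\,\Delta_{k/n}(x_n)\to z\in[-\infty,M]$. By (5), $z$ is finite. Then $\operatorname{Var}N^\pm\sim k/2$ and $\operatorname{Cov}(N^+,N^-)=O(k^2/n)=o(k)$. By Lindeberg's theorem, the two variables $(N^\pm-\mathbb EN^\pm)/\sqrt{k/2}$ converge jointly to independent standard normal variables. Thus
$$\mathbb P(N^->k/2>N^+)\to\Phi(-z/\sqrt2)^2\ge2c_M,$$
  a contradiction. ∎

**Remark.** We have $\Delta_p\ge|2\eta-1|-2\tilde\omega_p$. So ($\mathcal M$) holds for every admissible sequence as soon as
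$$\lim_{p\to0}\mathbb E[\tilde\omega_p(X)]=0.\tag{6}$$
By (3), ($\mathcal H'$) implies (6), and Theorem 1 follows. The lower bound in (4) is akin to that of [3]. The gain is that the upper bound involves the same set $E_n$.

**Corollary 1 (Choice of $k$).**

1. *The rule is consistent for all admissible sequences if and only if*
$$\lim_{t\downarrow0}\ \limsup_{p\to0}\ \mu\{x\in\mathcal F_*:\Delta_p(x)\le t\}=0 .$$
2. *If it is consistent for a nondecreasing admissible sequence $k_n$, it is consistent for every admissible $k'_n\ge k_n$.*

**Proof.** For $p\le q$ we have $|q\Delta_q-p\Delta_p|\le q-p$, hence $|\Delta_q-\Delta_p|\le2(1-p/q)$.

1. The condition implies ($\mathcal M$). If it fails, there is $\varepsilon>0$ such that, for each $j$, we can find arbitrarily small $p_j$ with $\mu(\mathcal F_*\cap\{\Delta_{p_j}\le1/j\})\ge\varepsilon$. Choose them so that $n_j=\lceil j/p_j\rceil$ increases and $n_j\ge j^2$. Set $k_n=j$ for $n_j\le n<n_{j+1}$, and $k_n=1$ for $n<n_1$. This sequence is admissible. On the $j$-th set, $\Delta_{j/n_j}\le1/j+2/n_j\le3/j$, so ($\mathcal M$) fails.

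2. Put $q=k'_n/n$, and let $m$ be the first index with $k_m/m\le q$. Then $m\le n$, and $m\to\infty$ with $n$. Also $k_m/m\ge k_{m-1}/m>q(1-1/m)$. Hence $\sqrt{k_m}\,\Delta_q\ge\sqrt{k_m}\,\Delta_{k_m/m}-2$. Since $k'_n\ge k_m$, condition ($\mathcal M$) passes from $k$ to $k'$. ∎

### 2.3 The Besicovitch condition for Gaussian measures

Hypothesis ($\mathcal H$) controls balls of a common radius, whereas ($\mathcal M$) concerns balls of a common mass. For a Gaussian measure we can pass from the first family to the second, with no condition on the covariance.

**Theorem 3 (Convergence in probability suffices for Gaussian measures).** *Let $\mu$ be a Gaussian measure on a separable Hilbert space. If $\eta$ satisfies ($\mathcal H$), then (6) holds, and the rule is consistent for every admissible sequence.*

Both families of balls will be compared with one exponentially tilted measure. Tilting followed by a local limit theorem is a standard method for small ball probabilities; see [9].

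**Proof.** If the support is finite dimensional, ($\mathcal H'$) holds and we are done. Otherwise, after translating and diagonalizing the covariance, we may assume that $\mathcal F$ is the Hilbert space of sequences with
$$d(x,z)^2=\sum_i\lambda_i(x_i-z_i)^2,\qquad\lambda_i>0,\quad\sum_i\lambda_i<\infty,$$
and that the coordinates $\xi_i$ of $X$ are independent standard normal variables. Below, $C$ denotes absolute constants.

For $t>0$ put $\rho_i=t\lambda_i/(1+t\lambda_i)$, a summable sequence in $(0,1)$, and
$$\sigma^2=\sum_i\rho_i^2,\quad\Lambda=-\sum_i\log(1-\rho_i),\quad A(x)=\sum_i\rho_ix_i^2,\quad Q(x,z)=t\,d(x,z)^2 .$$
We will let $t\to\infty$. Then $\sigma\to\infty$, so we assume $\sigma\ge1$. A computation in each coordinate shows that
$$\pi_x(dz)=e^{(\Lambda+A(x)-Q(x,z))/2}\mu(dz)$$
is a probability measure, under which the $z_i$ are independent with laws $\mathcal N(\rho_ix_i,1-\rho_i)$.

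Let $Z$ have coordinates $\rho_i\xi_i+\sqrt{1-\rho_i}\,G_i$, where the $G_i$ are new independent standard normal variables. Given $X=x$, $Z$ has law $\pi_x$. Moreover
$$Q:=Q(X,Z)=\sum_i\rho_i\left(G_i-\sqrt{1-\rho_i}\,\xi_i\right)^2 .$$
Thus $q:=\mathbb EQ=\sum\rho_i(2-\rho_i)\ge\sigma$ and $\operatorname{Var}Q\le8\sigma^2$. Also
$$\mathbb E[d(X,Z)^2]=\frac qt\le\sum_i\frac{2\lambda_i}{1+t\lambda_i}\xrightarrow[t\to\infty]{}0.\tag{7}$$
Given $X=x$, the centered version of $Q$ has the form treated in Lemma 1 of the appendix, with $a_i=\rho_i$, $\alpha=\sigma$ and variance
$$v(x)^2=2\sigma^2+4\sum_i\rho_i^2(1-\rho_i)x_i^2 .$$

- *From balls of given radius to $Z$.* For $u>0$ put
$$h_x(u)=\tfrac12e^{(\Lambda+A(x)-u)/2}\mu\big(B_{x,\sqrt{u/t}}\big)=\tfrac12\,\mathbb E\big[e^{-(u-Q)/2}\mathbb 1_{\{Q\le u\}}\mid X=x\big].$$
  This is the conditional density of $Q+2\mathcal E$, where $\mathcal E$ is an independent standard exponential variable. Summing Lemma 1(a) over unit intervals gives $h_x\le C/\sigma$. Writing $e^{-Q/2}=\frac12\int_Q^\infty e^{-u/2}du$, we obtain
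$$\mathbb E|\eta(Z)-\eta(X)|=\mathbb E\int_0^\infty h_X(u)\,\omega_{\sqrt{u/t}}(X)\,du .$$
  We have $\mathbb E(Q+2\mathcal E-q)^2\le16\sigma^2$. Splitting the integral according to whether $|u-q|\le L\sigma$, we get for every $L>0$
$$\mathbb E|\eta(Z)-\eta(X)|\le\frac{16}{L^2}+CL\sup_{0<\delta^2\le(1+L)q/t}\mathbb E[\omega_\delta(X)].$$
  The supremum tends to 0 by (7) and ($\mathcal H$). Therefore
$$\lim_{t\to\infty}\mathbb E|\eta(Z)-\eta(X)|=0.\tag{8}$$

- *Locating the ball of mass $p$.* Put
$$\kappa=\sum_i\rho_i(1-\rho_i),\qquad p=\sigma^{-1}e^{(\kappa-\Lambda)/2},\qquad D(x,z)=Q(x,z)-A(x)-\kappa .$$
  The number $p$ is a positive continuous function of $t$, and it tends to 0 because $\kappa\le\Lambda$. So it is enough to prove (6) along $p=p(t)$ as $t\to\infty$. By the definitions,
$$p^{-1}\mu(dz)=\sigma\,e^{D(x,z)/2}\,\pi_x(dz).\tag{9}$$
  Write $D=D(X,Z)$. Its conditional mean given $X=x$ is $m(x)=-\sum\rho_i^2(x_i^2-1)$. Fix $L\ge2$ and let
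$$\Gamma=\{x:|m(x)|\le L\sigma/2,\ v(x)\le L\sigma\}.$$
  Since $\mathbb E\,m(X)^2\le2\sigma^2$ and $\mathbb E\,v(X)^2\le6\sigma^2$, we have $\mu(\Gamma^c)\le14/L^2$.

  With $\gamma_L$ from Lemma 1(b), choose $\ell=\ell(L)\ge1$ such that $\gamma_Le^{(\ell-1)/2}\ge1$. For large $t$ and all $x\in\Gamma$, that lemma gives
$$\pi_x\{z:\ell-1\le D(x,z)\le\ell\}\ge\gamma_L/\sigma .$$
  By (9), the set $\{z:D(x,z)\le\ell\}$ then has $\mu$-measure at least $p$. It is a closed ball centered at $x$, so
$$p^{-1}\mu_{x,p}(dz)\le\sigma\,e^{D(x,z)/2}\,\mathbb 1_{\{D(x,z)\le\ell\}}\,\pi_x(dz),\qquad x\in\Gamma.\tag{10}$$

- *From $Z$ to balls of given mass.* To remove the factor $\sigma$ in (10), we condition on $Z$ instead of $X$. Let $\tau_i=1-\rho_i+\rho_i^2\in[3/4,1]$ and
$$G_i'=\frac{\rho_i\xi_i+\sqrt{1-\rho_i}\,G_i}{\sqrt{\tau_i}},\qquad W_i=\frac{\sqrt{1-\rho_i}\,\xi_i-\rho_iG_i}{\sqrt{\tau_i}} .$$
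  These are independent standard normal variables, and the $G'_i$ generate the same $\sigma$-field as $Z$. Substitution gives
$$D+\kappa=\sum_i\frac{\rho_i}{\tau_i}\Big[\rho_iW_i^2-2\sqrt{1-\rho_i}\,G_i'W_i+\big((1-\rho_i)^3-\rho_i^2\big)G_i'^2\Big].$$
  Given $Z$, Lemma 1(a) applies with $a_i=\rho_i^2/\tau_i$, and the conditional variance is at least
$$R=\sum_i\rho_i^2\big(2\rho_i^2+4(1-\rho_i)G_i'^2\big).$$
  Now $\mathbb ER\ge2\sigma^2$ and $\operatorname{Var}R=32\sum\rho_i^4(1-\rho_i)^2\le2\sigma^2$. Hence $\mathbb P(R<\sigma^2)\le2/\sigma^2$.

  The variable $\mathbb E[e^{D/2}\mathbb 1_{\{D\le\ell\}}\mid Z]$ is always at most $e^{\ell/2}$. On $\{R\ge\sigma^2\}$, summing over unit intervals bounds it by $Ce^{\ell/2}/\sigma$. So (10) gives, for every Borel $f:\mathcal F\to[0,1]$,
$$\mathbb E\Big[\frac1p\int f\,d\mu_{X,p}\Big]\le\frac{14}{L^2}+e^{\ell/2}\Big(C\,\mathbb Ef(Z)+\frac2\sigma\Big).\tag{11}$$

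- *Conclusion.* Given $\varepsilon>0$, take a Lipschitz function $g:\mathcal F\to[0,1]$ such that $f=|\eta-g|$ satisfies $\mathbb Ef(X)\le\varepsilon$. By (7) and (8), $\limsup_t\mathbb Ef(Z)\le\varepsilon$. Moreover
$$\tilde\omega_p(x)\le\frac1p\int f\,d\mu_{x,p}+\min\big(1,\operatorname{Lip}(g)\,r_p(x)\big)+f(x),$$
  and $r_p\to0$ on the support of $\mu$. By (11),
$$\limsup_{t\to\infty}\mathbb E[\tilde\omega_p(X)]\le14/L^2+(Ce^{\ell(L)/2}+1)\,\varepsilon .$$
  Let $\varepsilon\to0$, then $L\to\infty$. This proves (6), and Theorem 2 gives consistency. ∎

## 3 Discussion

### 3.1 Almost sure differentiation is not necessary

Preiss [13] constructed a Gaussian measure $\mu$ on a separable Hilbert space and a Borel set $A$ with $\mu(A)<1$, such that $\mu(A\cap B_{x,\delta})/\mu(B_{x,\delta})\to1$ for almost every $x$. We use it to show that Theorems 2 and 3 cover problems that Theorem 1 and the upper bound of [3] do not.

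**Example: a noiseless Gaussian problem satisfying ($\mathcal H$) but not ($\mathcal H'$)**

Take a compact set $K$ of positive measure, contained in the support and disjoint from $A$. Then $\mu(K\cap B_{x,\delta})/\mu(B_{x,\delta})\to0$ almost everywhere. As $\mu$ has no atoms, there are nonempty compact sets $K_j\subset K$ with $\mu(K_j)\to0$, such that each point of $K$ lies in infinitely many of them. To get these, list successive finite covers of $K$ by pieces of smaller and smaller mass.

We choose $a_0>b_1>a_1>b_2>\cdots\to0$ in this order. Write $p_j=\inf_{x\in K}\mu(B_{x,a_j})$, which is positive by compactness. By taking each number small enough, and avoiding countably many values, we ensure that:

1. $\mu(K_j^{2a_{j-1}})\le\mu(K_j)+2^{-j}$;
2. $\mu(K^{b_j}\setminus K)\le p_{j-1}/j$;
3. $\mu(K^{a_j}\cap B_{x,b_j})<\mu(B_{x,b_j})/j$ for all $x\in K$ outside a set of measure at most $2^{-j}$;
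4. the set $G_j=K_j^{b_j}\setminus K^{a_j}$ has a null boundary.

For item 3, first choose $b_j$ so that the inequality holds with $K$ in place of $K^{a_j}$, outside a set of measure at most $2^{-j-1}$. Then take $a_j$ small.

Let $\eta$ be the indicator of $\bigcup_jG_j$. It vanishes on $K$. By item 3 and the Borel–Cantelli lemma,
$$\limsup_{\delta\to0}\omega_\delta(x)=1\quad\text{for almost every }x\in K.$$
So ($\mathcal H'$) fails. The wrong label dominates arbitrarily small balls around these points, so the upper bound of [3, Theorem 1] never falls below $\mu(K)$.

Nevertheless ($\mathcal H$) holds. Outside $K$ the family $(G_j)$ is locally finite, so $\eta$ is almost everywhere continuous there, by item 4. Now let $x\in K$ and $a_j\le\delta<a_{j-1}$. The ball $B_{x,\delta}$ misses $G_i$ for $i<j$. It misses $G_j$ unless $x\in K_j^{2a_{j-1}}$. The union of the remaining $G_i$ has mass at most $p_j/(j+1)$, by item 2. Thus $\omega_\delta\le1/(j+1)$ on $K$, outside a set whose measure tends to 0 by item 1. By Theorem 3, the rule is consistent for every admissible sequence.

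**Remark.** Hypothesis ($\mathcal H$) is not necessary either. It fails for $\eta=(3+\mathbb 1_A)/4$, although $\Delta_p\ge1/2$ everywhere.

### 3.2 Regression functions that suit every measure

We now fix $\eta$ on the whole space and let $\mu$ vary.

A *star* with center $y$ and tips $x_1,\dots,x_m$ is a configuration such that $d(x_i,y)<d(x_i,x_l)$ whenever $i\ne l$. Its radius is $\max_id(x_i,y)$. Given $\varphi:\mathcal F\to\mathbb R$, call a set $A$ *$\varphi$-thin* if, for some $m\ge2$, there is no star of radius less than $1/m$ with $m$ tips in $A$ and a center satisfying $\varphi(y)<1/m$.

The same then holds for all larger $m$. It also holds for the closure of $A$, since the inequalities are strict. For $\varphi=0$, the thin sets are those of finite Nagata dimension in $\mathcal F$ on some scale [10, Section 3]. The space is $\sigma$-finite dimensional when countably many of these cover it.

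**Hypothesis ($\mathcal N$): relative $\sigma$-finite dimension.** For $\varphi=2\eta-1$ and for $\varphi=1-2\eta$, the set $\{\varphi>0\}$ is covered by countably many $\varphi$-thin sets.

This holds for every $\eta$ on a $\sigma$-finite dimensional space. It also holds for continuous $\eta$ on any space, because $\{x:\varphi\ge1/m\text{ on }U_{x,1/m}\}$ is $\varphi$-thin.

**Theorem 4 (Consistency for a given regression function).** *Let $\mathcal F$ be complete and separable. Fix a Borel function $\eta:\mathcal F\to[0,1]$ and an admissible sequence. The following are equivalent:*

1. *$\eta$ satisfies ($\mathcal N$);*
2. *the rule is consistent for every $\mu$;*
3. *the rule is consistent for every $\mu$ for which ($\mathcal H$) holds.*

*If they fail, there is a $\mu$ for which ($\mathcal H$) holds and $\liminf_n\mathbb E[L_n]>L^*$.*

The covering argument below is the classical one for Nagata dimension [14, 1]. The tree of stars with atoms at their centers comes from Preiss [12] and Pestov [10]. What we add is the constraint on the centers, and a choice of masses and radii, one node at a time, which gives ($\mathcal H$) together with failure at all large $n$.

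**Proof that 1 implies 2.** Let $\varphi=\pm(2\eta-1)$. By inner regularity, $\{\varphi>0\}$ is covered, up to a null set, by countably many closed sets $C$ with the following property: for some $m$, $C$ is $\varphi$-thin with parameter $m$ and disjoint from $T=\{\varphi<1/m\}$. Fix such a $C$, together with $\varepsilon>0$ and $0<s<1/m$. Put
$$E_j=\{x\in C:\mu(T\cap B_{x,r})>\varepsilon\mu(B_{x,r+1/j})\text{ for some }r\in(0,s]\}.$$

Take finitely many points of $E_j$ with corresponding balls $B_{x,r}$. Go through them by decreasing radius, and keep a ball when its center is outside those already kept. The kept balls cover all the chosen points, and the distance between two kept centers exceeds both radii. A point of $T$ lying in $m$ kept balls would thus be the center of a forbidden star.

Enlarging the kept radii by $1/j$, we see that the $1/j$-neighborhood of the chosen points has measure at most $(m/\varepsilon)\mu(T\cap C^s)$. Let the chosen points exhaust a countable dense subset of $E_j$. The same bound follows for the outer measure of $E_j$, and then for the increasing union $\bigcup_jE_j$.

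This union contains every $x\in C$ with $\mu(T\cap B_{x,r})>\varepsilon\mu(B_{x,r})$ for some $r\in(0,s]$. As $s\to0$, $\mu(T\cap C^s)\to\mu(T\cap C)=0$. Hence $T$ has density zero at almost every $x\in C$. At such a point (3) gives $\mu_{x,p}(T)/p\to0$, so $\liminf_{p\to0}\Delta_p(x)\ge1/m$. Thus ($\mathcal M$) holds. ∎

Clearly 2 implies 3. It remains to prove the last assertion when ($\mathcal N$) fails.

**Construction of the measure.** Suppose that $A=\{\varphi>0\}$ has no countable cover by $\varphi$-thin sets, where $\varphi=\pm(2\eta-1)$. As a Borel set, $A$ carries a complete separable metric $d'$ whose topology is finer than that of $d$ [8, Theorem 13.1]. Remove from $A$ all $d'$-open sets that have such a cover. By the Lindelöf property, the remainder $A_0$ is nonempty and $d'$-closed, and no nonempty $d'$-open subset of $A_0$ is $\varphi$-thin.

We build a rooted tree. Its nodes $v$ are treated one at a time, generation after generation, and $|v|$ denotes the generation.

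- *Masses.* The root has weight 1. A node of weight $w_v$ keeps the mass $h_v=2^{-|v|-2}w_v$, and has $N_v\ge2$ children, each of weight $w'_v=(w_v-h_v)/N_v$. Each child will keep $h'_v=2^{-|v|-3}w'_v$. The set
$$I_v=\{n:\ nw_v'>1\ \text{ and }\ k_n/n>h'_v\}$$
  is finite, and its elements exceed $1/w'_v$. Choose $N_v$ so large that $I_v$ is disjoint from all the earlier sets $I_u$. Note that $w_v\le2^{-|v|}$ and $\sum_vh_v\le1/2$.

- *Positions.* Each node receives an open set $\Omega_v\subset\mathcal F$ and a nonempty $d'$-open subset $O_v$ of $A_0$ with $O_v\subset\Omega_v$. For the root these are $\mathcal F$ and $A_0$.

  To treat $v$, pick $z\in O_v$ and $b_v>0$ with $U_{z,b_v/2}\subset\Omega_v$. Take $b_v$ smaller than all the numbers $a_u$ already chosen. The set $O_v\cap U_{z,b_v/4}$ is not thin. So it contains the $N_v$ tips $x_i$ of a star of radius less than $b_v/4$, whose center $y_v$ satisfies $\varphi(y_v)<w'_v$.

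  Choose $a_v>0$ so small that the balls $\Omega_{vi}=U_{x_i,a_v}$ lie in $U_{z,b_v/2}$, and $3a_v<d(x_i,y_v)<d(x_i,x_l)-3a_v$ for $i\ne l$. Then $a_v<b_v/12$, and
$$d(x,x')<2a_v<d(x,y_v)<d(x,x'')\qquad(x,x'\in\Omega_{vi},\ x''\in\Omega_{vl},\ l\ne i).\tag{12}$$
  Let $O_{vi}$ be a $d'$-open neighborhood of $x_i$ in $A_0$, with $d'$-diameter at most $2^{-|v|}$ and $d'$-closure inside $O_v\cap\Omega_{vi}$.

- *The measure.* Each infinite branch $(v_j)_{j\ge0}$ determines one point of $\bigcap_jO_{v_j}$. These points form a compact set $K\subset A$. Let the cell $C_v$ consist of $y_v$, the centers of the descendants of $v$, and the points of $K$ whose branch passes through $v$. It lies in $\Omega_v$ and has diameter at most $b_v$.

  Walk down from the root, stopping at $y_v$ with probability $h_v/w_v$ and otherwise moving to a uniformly chosen child. Let $\mu$ be the law of the final or limiting point. Then $\mu(C_v)=w_v$, $\mu\{y_v\}=h_v$ and $\mu(K)\ge1/2$. For $x\in K$ with branch $(v_j)$, (12) and induction on $j$ give:

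  $(*)$ Within the root cell, the points strictly closer to $x$ than $y_{v_j}$ are those of $C_{v_{j+1}}$, and no other point is at the same distance as $y_{v_j}$.

- *The rule fails.* Let $n$ be large, let $x\in K$, and let $j\ge1$ be the last index with $nw_{v_j}>1$. Suppose $n\notin I_{v_{j-1}}$. Then $k/n\le h_{v_j}$, so by $(*)$ the measure $\mu_{x,k/n}$ is carried by $C_{v_{j+1}}\cup\{y_{v_j}\}$. This cell has mass $w'_{v_j}\le1/n$, and $\varphi(y_{v_j})<1/n$. Hence $\Delta_{k/n}(x)\le2/k$.

  The excluded points $x$ lie in the cell of the only node $v$ with $n\in I_v$, if there is one. Each $I_v$ is finite, so the mass of that cell tends to 0 as $n\to\infty$. By (4) with $M=2$,
$$\liminf_n\mathbb E[L_n]-L^*\ge c_2\int_K\varphi\,d\mu>0 .$$

- *Hypothesis ($\mathcal H$) holds.* At an atom, $\omega_\delta\to0$. Consider next the partition of the root cell into the cells of generation $j$ and the earlier centers. These partitions are nested and their mesh tends to 0. Martingale convergence, applied to $|\eta-c|$ for all rational $c$, gives
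$$\epsilon_j(x):=\frac1{w_{v_j}}\int_{C_{v_j}}|\eta-\eta(x)|\,d\mu\to0\quad\text{for almost every }x\in K.$$
  For small $\delta$, let $j$ be the last index with $\delta<b_{v_j}$. It tends to infinity as $\delta\to0$, and $B_{x,\delta}\supset C_{v_{j+1}}$. If $\delta<a_{v_j}$, then (12) and $(*)$ give $\omega_\delta(x)=\epsilon_{j+1}(x)$. Otherwise $\delta\in[a_{v_j},b_{v_j})$. The intervals $[a_v,b_v)$ are pairwise disjoint, so this second case occurs within a single cell, whose mass tends to 0 with $\delta$. ∎

**Remark.** If $\mathcal F$ is complete and not $\sigma$-finite dimensional, run the first three steps with $A=\mathcal F$ and $\varphi=0$, and only then set $\eta=\mathbb 1_K$. The last two steps apply with $\varphi=2\eta-1$, since $y_v\notin K$. This recovers Pestov's characterization. It also shows that ($\mathcal H$) is insufficient in *every* such space.

**Example: deterministic labels in a Banach space**

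Let $\mathcal F$ be an infinite dimensional separable Banach space. Let $G$ be any Borel set such that both $G$ and $G^c$ have interior points, for instance a ball or a half-space. Then $\eta=\mathbb 1_G$ violates ($\mathcal N$).

To see this, let $\Omega_1$ be the interior of $\overline{\operatorname{int}G}$, let $\Omega_0=\mathcal F\setminus\overline{\Omega_1}$, and let $\Sigma=\mathcal F\setminus(\Omega_0\cup\Omega_1)$. The closed set $\Sigma$ is nonempty by connectedness. It lies in the closure of each of $\Omega_0$, $\Omega_1$, $G$ and $G^c$.

Suppose ($\mathcal N$) holds. The center of a star can be moved slightly from $\Sigma$ into either class. So Baire's theorem gives an integer $m\ge2$ and a ball $B_{z,s}$, with $z\in\Sigma$, such that no star of radius less than $1/m$ has $m$ tips in $\Sigma\cap B_{z,s}$ and its center in $\Sigma$.

Take an $m$-dimensional affine subspace $E$ through $z$ that meets both $\Omega_0\cap U_{z,s}$ and $\Omega_1\cap U_{z,s}$. For $\delta<1/m$, choose in the compact set $\Sigma\cap B_{z,s}\cap E$ a maximal family of points at mutual distances greater than $\delta$. The closed $\delta$-balls around these points cover the set with multiplicity at most $m-1$. Its topological dimension is therefore at most $m-2$ [7, Chapter V]. But it disconnects $U_{z,s}\cap E$, and no set of dimension at most $m-2$ disconnects a connected open subset of $\mathbb R^m$ [7, Theorem IV.4 and its corollaries]. This is a contradiction.

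In particular, Theorem 3 cannot be extended to all measures on a Hilbert space, even when the label is the indicator of a half-space.

## A Technical lemma

**Lemma 1.** *Let $T=\sum_i\big(a_i(G_i^2-1)+b_iG_i\big)$, where the $G_i$ are independent standard normal variables and $|a_i|\le2$. Put $\alpha^2=\sum a_i^2$ and $v^2=2\alpha^2+\sum b_i^2$, and assume $0<v<\infty$.*

*(a) $\sup_u\mathbb P(u\le T\le u+1)\le C/v$, with $C$ an absolute constant.*

*(b) For every $L\ge2$ there are $\alpha_L,\gamma_L>0$ such that, if $\alpha\ge\alpha_L$ and $v\le L\alpha$, then $T$ has a density that is at least $\gamma_L/\alpha$ on $[-L\alpha,L\alpha]$.*

**Proof.** The characteristic function of $T$ is
$$\chi(s)=\prod_j\frac{e^{-\mathrm ia_js}}{\sqrt{1-2\mathrm ia_js}}\exp\Big(-\frac{b_j^2s^2}{2(1-2\mathrm ia_js)}\Big).$$
By concavity, $1+4a_j^2s^2\ge(1+16s^2)^{a_j^2/4}$. Hence
$$|\chi(s)|\le(1+16s^2)^{-\alpha^2/16}\exp\Big(-\frac{s^2\sum b_j^2}{2(1+16s^2)}\Big).\tag{13}$$

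(a) For $|s|\le1$, (13) gives $|\chi(s)|\le e^{-v^2s^2/34}$. Now apply Esseen's inequality [11, Chapter III]:
$$\sup_u\mathbb P(u\le T\le u+1)\le C\int_{-1}^1|\chi(s)|\,ds .$$

(b) Consider any sequence of such variables with $\alpha\to\infty$ and $v\le L\alpha$. For $|s|\le1/8$ we have $\log\chi(s)=-v^2s^2/2+O(v^2|s|^3)$, with an absolute constant. Thus $\chi(s/v)\to e^{-s^2/2}$.

For $\alpha\ge4$, (13) and Bernoulli's inequality give $|\chi(s/v)|\le(1+s^2/L^2)^{-1}$. By dominated convergence and Fourier inversion, the density of $T/v$ converges uniformly to $\Phi'$. So there is $\alpha_L$ such that this density is at least $\Phi'(L)/2$ on $[-L,L]$ whenever $\alpha\ge\alpha_L$ and $v\le L\alpha$. Since $\alpha\le v\le L\alpha$, we may take $\gamma_L=\Phi'(L)/(2L)$. ∎
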